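# Endpoint Localization from Unordered and Noisy Sensor Activations on Lattice Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transmission takes $n$ steps of a known irreducible random walk with bounded steps on $\mathbb Z^d$, starting from an unknown source within distance $n$ of the origin. Every node lies within bounded distance of a sensor. Sensors fire independently, with known probability $p$ if visited and $q<p$ otherwise, and only the unordered set of firing sensors is observed. For walks without drift in $d\ge3$, we prove that the unordered pair of endpoints can be located in polynomial time, with an error that stays bounded in probability as $n\to\infty$, however small $p-q$ is. We also prove matching lower bounds in the following cases. Put $\mu=p-q$ and $\nu=q(1-q)/\mu^2$. In three dimensions the best attainable error is of order $\mu^{-1/2}+\nu$ for all $p$ and $q$. For $d\ge4$ it is of order $p^{-1/2}$ when $q=0$, and its logarithm is of order $\nu^{(d-2)/2}$ when $\mu\le q(1-q)$ and $\nu$ is large. Finally, for nearest-neighbor walks, bounded error is attainable at every noise level exactly when the drift is zero and $d\ge3$, or the drift is nonzero and $d\le3$.

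**Index Terms**

Endpoint localization, Markov routing, false alarms, minimax resolution, Brownian cut points

## I. Introduction

An observer who wants to trace a transmission often knows only which sensors it activated. The sensors cover part of the network, and their clocks are too poorly synchronized to give the order of activation. Justice and Hero [1], [2] posed the problem of inferring the source and destination from such data, and Rabbat, Figueiredo and Nowak [3] used the same kind of data to infer the network. The methods of [1] fit a Markov routing model and compute endpoint posteriors. They leave open how accurately the data determine the endpoints. The question matters most when the path is long and the sensors miss transmissions or fire spuriously.

We answer it for homogeneous routing on lattices. The path is a random walk on $\mathbb Z^d$ and may revisit nodes. A sensor fires with probability $p$ if visited and $q<p$ otherwise. For example, with $q=0.5$ and $p=0.501$, half of all sensors fire, and no small neighborhood gives much evidence of a transmission. Nevertheless, if the walk has no drift and $d\ge3$, both endpoints can be located to within a distance that does not grow with the length of the path (Theorem 1). Table I shows how the best such distance depends on the sensors (Theorem 2). For nearest-neighbor walks with drift, dimension plays the opposite role: every noise level can be overcome if and only if $d\le3$ (Theorem 3).

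| Dimension | Sensors | Best attainable error |
|---|---|---|
| $d\le2$ | any | unbounded as $n\to\infty$ |
| $d=3$ | any $q<p$ | $\Theta(\mu^{-1/2}+\nu)$ |
| $d\ge4$ | $q=0$ | $\Theta(p^{-1/2})$ |
| $d\ge4$ | $\mu\le q(1-q)$, $\nu$ large | $\exp\Theta(\nu^{(d-2)/2})$ |

TABLE I. Walks without drift. Here $\mu=p-q$ and $\nu=q(1-q)/\mu^2$.

The closest localization results are those of Goenka, Keevash and Przybyłowski [4], who observe the trace of a simple random walk without error. They locate the source with constant probability on strongly transient transitive graphs, including $\mathbb Z^d$ for $d\ge5$. They show that this is impossible for $d\le2$ and leave $d=3,4$ open. Their estimator uses the graph diameter of the trace, which missed detections and false alarms destroy. The case of perfect sensors in Theorem 1 covers $d=3,4$.

Noisy trails have been studied as a detection problem by Arias-Castro, Candès, Helgason and Zeitouni [5] and by Berger and Peres [6]. Berger and Peres determine which nearest-neighbor walks from a *known* source can be detected at every noise level. Locating the source asks for more, because an endpoint must be told apart from all $n$ other points of the same trail.

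Our estimator first recovers a blurred image of the path from unusually active cubes. For $d\ge4$ it uses the rare, densely visited cubes introduced in [6]. It then searches for the ends of the image. Pemantle, Peres, Pitman and Yor [7] recognize the ends of an exact Brownian range through its cut points. Our main step is a quantitative criterion that survives arbitrary blurring. Around an endpoint, a positive fraction of the scales contain a narrow bottleneck. Around an interior point, a bottleneck requires two strands to pinch together, and this can be made so unlikely that no interior point has many bottlenecks. A blurred image therefore confines each endpoint to a smaller window. In that window a sharper image is reliable, and the step can be repeated. The lower bounds use a truncated form of the second moment method of [6].

Section II gives the model and the results we quote. Section III defines the estimator, and Section IV analyzes it. Section V proves the lower bounds. Section VI treats drift, and Section VII concludes.

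## II. Routing and Sensor Model

### A. Markov Routing Model

The path $X_0,\dots,X_n$ has independent steps with a common law $\theta$ of finite support, and the walk is irreducible on $\mathbb Z^d$. The mean step $v$ is the *drift*. Irreducibility makes the covariance of $\theta$ nonsingular, and we use the inner product in which it is the identity. Steps have length at most $b$. We write $B(x,r)$ for open balls and $X[i,j]$ for the set of nodes visited from time $i$ to time $j$. The source $X_0$ is an unknown node of $B(0,n)$.

### B. Sensor Model

The sensors form a known set $\Gamma\subset\mathbb Z^d$, and every node is within distance $L_0$ of $\Gamma$. Fix $0\le q<p\le1$ and put
$$\mu=p-q,\qquad \nu=q(1-q)/\mu^2 .$$
Let $U_y$, $y\in\Gamma$, be independent uniform variables on $[0,1]$, independent of the path. For a set $R$ of nodes let
$$Y(R)=\{y\in\Gamma:\ U_y\le q+\mu\mathbf 1_R(y)\}.$$
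The observation is $Y=Y(X[0,n])$. Note that $Y(R)$ increases with $R$.

Except in Section VI, the positive constants $c,C$ and their indexed versions depend only on $\theta$ and $L_0$. In particular they do not depend on $p$, $q$ or $n$.

### C. Estimation Objective

An estimator may be randomized and may use $\theta,\Gamma,p,q,n$. It returns two points. Its error $\mathcal E$ is the Hausdorff distance between this pair and $\{X_0,X_n\}$. We use unordered pairs because a symmetric walk looks the same when reversed.

The *resolution* $r^*=r^*(p,q)$ is the infimum of those $r\ge1$ such that, for all large $n$, some estimator has $\mathbf P(\mathcal E\le r)\ge1/2$ for every source in $B(0,n)$. It is infinite if there is no such $r$.

### D. Quoted Results

**(F1)** The walk satisfies $\max_y\mathbf P(X_k=y)\le Ck^{-d/2}$. If $v=0$ and $d\ge3$, the following consequences of the local limit theorem also hold [8].

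- The Green function is at most $C(1+|x-y|)^{2-d}$.
- For large $\rho$, a node within $2\rho$ of $X_0$ is visited in $\rho^2$ steps with probability at least $c\rho^{2-d}$.
- For $r\ge1$, the ball $B(X_0,r)$ is visited at some time $\ge k$ with probability at most $C(r^2/k)^{(d-2)/2}$.

**(F2)** If $v=0$ and $k\ge2$, the walk can be coupled with a Brownian motion $W$ from $X_0$ so that $\sup_{t\le k}|X_{\lfloor t\rfloor}-W_t|\le C\log k$ with probability at least $1-C/k$ [9].

**(F3)** Brownian motion in $d\ge3$ is transient and does not hit points. Almost surely it has no double points if $d\ge4$. If $d=3$, it almost surely has no triple points, and its arcs are nonpolar [10].

**(F4)** For $d\ge3$ there is almost surely a time $t>0$ with $W[0,t]\cap W[t,\infty)=\{W_t\}$. See [11] for $d=3$.

**(F5)** Start three independent Brownian motions anywhere in the closed unit ball of $\mathbb R^3$ and stop them at radius $R$. The third misses the first two with probability at most $R^{-1+o(1)}$, uniformly in the starting points. This is the identity $\xi_3(2,1)=1$ for the intersection exponent [12], [13].

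**(F6)** Let $R,R'$ be the ranges of two independent infinite nearest-neighbor walks from the origin, with the same irreducible step law, nonzero drift and $d\ge4$. Then $\mathbf Ee^{c|R\cap R'|}<\infty$ for some $c>0$. This is [6, Lemma 2.7], a special case of a theorem in [14].

## III. Endpoint Estimation

In this section and the next, $v=0$ and $d\ge3$. *Case A* means that $d=3$ or $q=0$. *Case B* means that $d\ge4$ and $q>0$. The basic length is
$$\ell=\begin{cases}\mu^{-1/2}+\nu&\text{in Case A},\\ \exp\big(C_0(\mu^{-1}+\nu)^{(d-2)/2}\big)&\text{in Case B}.\end{cases}\tag{1}$$
The estimator works at levels $u\ge u_0$, where $u$ and $u_0$ are powers of two. All constants used here are fixed in Section IV, with $u_0$ chosen last and sufficiently large.

### A. Marking Active Cubes

At level $u$, tile $\mathbb Z^d$ by cubes of side $\rho$ and choose a count $N$ as follows:
$$\begin{aligned}&\text{Case A:}&&\rho=\lceil u^{1/4}\ell\rceil,&&N=\lceil c_1\rho^2\rceil;\\
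&\text{Case B:}&&\rho=\Big\lfloor\Big(\frac{\log(u\ell)}{2C_1}\Big)^{1/(d-2)}\Big\rfloor,&&N=\lceil c_1\rho^d\rceil.\end{aligned}\tag{2}$$
A cube $Q$ is *marked* if
$$|Y\cap Q|\ge q|\Gamma\cap Q|+\mu N/2 .$$
Let $M_u$ be the union of the marked cubes, and let $S_u=M_u/\ell$.

### B. The Tip Test

The test uses constants $A\ge4$, $K\ge2(A+2)$ and $a,\varepsilon,\delta\in(0,1)$. Let $S\subset\mathbb R^d$. A *crossing* at $(x,r)$ is a finite sequence of points of $S$, with steps of length at most $\delta r$, that starts in $B(x,2r)$ and ends at its first point outside $B(x,(A+1)r)$. It lies in $B(x,(A+2)r)$. The set $S$ has a *bottleneck* at $(x,r)$ if there is $z\in\mathbb Z^d$ such that every crossing meets $B(z,\varepsilon r)$.

Put
$$m=\lfloor\log_Ku\rfloor,\qquad r_k=u^2K^k .$$
A point $x\in S$ is a *$u$-tip* of $S$ if $S$ has a bottleneck at $(x,r_k)$ for at least $am$ of the indices $0\le k<m$. For these indices $(A+2)r_k\le r_{k+1}/2\le u^3/2$.

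### C. Successive Refinement

Let $\bar u$ be the largest power of two with $\bar u^8\ell^2\le n$.

**Algorithm 1:**

1. Among the $\bar u$-tips of $S_{\bar u}$ in $B(0,\bar u^{10}/2)$, choose two at maximal distance. If there are none, or if $\bar u<u_0$, return the origin twice.
2. For $u=\bar u/2,\bar u/4,\dots,u_0$, replace each of the two points by a $u$-tip of $S_u$ within distance $25u^3$ of it. If there is none, leave the point in place.
3. Multiply both points by $\ell$ and return them.

The algorithm reads sensors within distance $O(n^{5/4})$ of the origin. Each bottleneck is tested by polynomially many graph searches. For fixed $\theta$, the running time is therefore polynomial in $n$.

## IV. Error Analysis

### A. Accuracy of the Marked Set

Part (b) of the first lemma is a version of [6, Lemma 2.1].

**Lemma 1** *There are $c_1,C_1$ such that the following hold for every integer $\rho\ge C_1$, every tiling by cubes of side $\rho$, and every starting node.*

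*(a) With probability at least $c_1$, the walk visits at least $c_1\rho^2$ sensors of a single cube within $\rho^2$ steps.*

*(b) With probability at least $\exp(-C_1\rho^{d-2})$, it visits at least $c_1\rho^d$ sensors of a single cube within $C_1\rho^d$ steps.*

*Proof:* The ball $B=B(X_0,\rho)$ contains between $c\rho^d$ and $C\rho^d$ sensors, and it meets a bounded number of cubes. It suffices to count sensors in $B$.

Take any set containing at least half of these sensors, and start the walk anywhere in $B$. By (F1), the number of its members visited in $\rho^2$ steps has mean at least $c\rho^2$. It never exceeds $\rho^2+1$. So it is at least $c_2\rho^2$ with probability at least $c_2$, for some $c_2>0$. This proves (a).

For (b), divide time into rounds of $2\rho^2$ steps. A round starting in $B$ succeeds if its first half visits $c_2\rho^2$ new sensors of $B$ and the round ends in $B$. The midpoint of the round is within $C\rho$ of $X_0$ except with probability $c_2/2$. From there, the central limit theorem gives probability at least $c$ of ending in $B$. Thus, while half of the sensors of $B$ remain unvisited, each round succeeds with conditional probability bounded below. At most $C\rho^{d-2}$ consecutive successes are needed to visit half of them. ■

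**Lemma 2** *Let $u\ge u_0$. Fix a time interval in $[0,n]$ whose length is between $u\ell^2$ and $u^9\ell^2$. Let $D$ be a ball of radius at most $u^{10}\ell$, whose center may depend on the path. With probability at least $1-C/u$, every point of $M_u\cap D$ is within $u\ell$ of $X[0,n]$, and every node visited during the interval is within $u\ell$ of $M_u$.*

*Proof:* Condition on the path. If a cube contains no visited sensor, the count $|Y\cap Q|$ has mean $q|\Gamma\cap Q|$. If it contains a set $R$ of $N$ visited sensors, the count is at least $|Y(R)\cap Q|$, which has mean $q|\Gamma\cap Q|+\mu N$. Since $p(1-p)\le q(1-q)+\mu$, both variances are at most $\mu^2\nu\rho^d+\mu N$. By Bernstein's inequality, a cube of the first kind is marked, or one of the second kind is unmarked, with probability at most $e^{-I/20}$, where
$$I=\min\{N^2/(\nu\rho^d),\ \mu N\}.$$
The first term is read as infinity when $q=0$.

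In Case A, (1) and (2) give $I\ge cu^{1/4}$, and at most $Cu^{10d}$ cubes meet $D$. In Case B they give
$$I\ge\frac{c\rho^2\rho^{d-2}}{\nu+\mu^{-1}}\ge cC_0^{2/(d-2)}\log(u\ell).$$
Fix $C_0$ so large that $\rho\ge C_1$ and $e^{-I/20}\le(u\ell)^{-20d}$. At most $C(u^{10}\ell)^d$ cubes meet $D$. In both cases, except with probability $C/u$, every marked cube that meets $D$ also meets the path. Cubes have diameter at most $u\ell$, which proves the first assertion.

Cover the time interval by at most $Cu^8$ subintervals of $\lfloor u\ell^2\rfloor$ steps. By the maximal Azuma inequality, the path on each has diameter at most $u\ell$, except with probability $Ce^{-cu}$. Apply Lemma 1 to consecutive trials within a subinterval.

In Case A there are at least $c\sqrt u$ trials, each with conditional success probability at least $c_1$. In Case B there are at least $cu\ell^2/\rho^d$ trials, each with conditional success probability at least $(u\ell)^{-1/2}$. So, except with probability $Ce^{-cu^{1/4}}$, the walk visits $N$ sensors of some cube during the subinterval. The first such cube is marked except with probability $e^{-I/20}$. A union bound over the subintervals completes the proof. ■

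### B. The Ends of a Blurred Brownian Path

Let $V^1,V^2$ be independent Brownian motions from the origin. A pair of positive times $(s,t)$ is a *pinch* if $V^1_s=V^2_t$ and, for some $\eta>0$,
$$\big(V^1[s-\eta,s)\cup V^2[t-\eta,t)\big)\cap\big(V^1(s,s+\eta]\cup V^2(t,t+\eta]\big)=\emptyset .\tag{3}$$
The next lemma is a relative of the Burdzy–Lawler theorem that there are no double cut points [12]. We prove the form we need.

**Lemma 3** *In $\mathbb R^3$ there is almost surely no pinch.*

*Proof:* We first recall why $\xi_3(2,2)>1$. Start four independent motions in the closed unit ball and stop them at radius $R=4^j$. For $0\le k<j$, consider the arc of the first motion between its first visits to radii $4^k$ and $4^{k+1}$. Let $\gamma_k$ be the infimum, over $|y|=4^k$, of the probability that an independent motion from $y$ hits this arc before radius $4^{k+1}$.

The $\gamma_k$ are independent and identically distributed, by scaling and rotation invariance. They are positive by (F3). Choose $\gamma\in(0,1)$ with $\mathbf P(\gamma_k<\gamma)\le2^{-10}$. Except with probability $2^j2^{-5j}=R^{-2}$, at least half of the $\gamma_k$ are at least $\gamma$. In that case the fourth motion misses the first with conditional probability at most $(1-\gamma)^{j/2}$. Given the first two motions, the last two are independent. By (F5), the last two miss the first two with probability at most
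$$R^{-2}+(1-\gamma)^{j/2}R^{-1+o(1)}\le CR^{-\xi}\tag{4}$$
for some $\xi\in(1,2)$. The bound extends to all $R\ge1$ by monotonicity.

It suffices to exclude pinches satisfying (3) with a fixed $\eta$ and with $s,t\in[2\eta,1/\eta]$. Let $h$ be small and put $w=h\log(1/h)$. Given such a pinch, choose $s',t'\in h^2\mathbb N$ with $s'<s<s'+2h^2$ and $t'<t<t'+2h^2$. Consider four arms of duration $\eta/2$: two run backward from $s'$ and $t'$, and two run forward from $s'+2h^2$ and $t'+2h^2$. For all small $h$, the backward arms miss the forward arms. By Lévy's modulus of continuity, the four starting points are also within $w$ of one another.

We bound the probability of this configuration for fixed $s',t'$. Condition on $V^2$ and on the increments of $V^1$ after time $s'-\eta/2$. The offset $V^1_{s'}-V^2_{t'}$ then has density at most $C_\eta$. Integrating over offsets of length at most $w$, the probability is at most $C_\eta w^3$ times the largest nonintersection probability for four independent arms with fixed starting points within $w$ of one another.

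Each arm reaches distance $1/\log(1/h)$ from the first starting point, except with probability $O_\eta(h^{10})$. So (4) bounds the last factor by $C_\eta(w\log(1/h))^\xi$. There are $O_\eta(h^{-4})$ pairs $(s',t')$. The total probability is at most $C_\eta h^{\xi-1}\log^7(1/h)$, which tends to zero. ■

Let $\sigma^i_r$ be the time at which $V^i$ first reaches radius $r$. Consider the two arcs $V^i[\sigma^i_r,\sigma^i_{(A+2)r}]$. A *route* follows one arc from its beginning to some point, and then follows either arc from a visit to that point to its end. Let $F_r$ be the event that some ball of radius $2\varepsilon r$ meets every route. Its probability does not depend on $r$.

**Lemma 4** *For fixed $A$ and $d\ge3$, $\mathbf P(F_1)\to0$ as $\varepsilon\to0$.*

*Proof:* The events decrease as $\varepsilon\downarrow0$. On their intersection, compactness gives a point $z$ lying on every route, and hence on both arcs. Together $V^1$ and $V^2$ form a two-sided Brownian motion, so (F3) excludes this when $d\ge4$.

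When $d=3$, (F3) shows that each arc visits $z$ exactly once, at an interior time. If a part before these visits met a part after them, some route would avoid $z$. The two visits therefore form a pinch, which Lemma 3 excludes. ■

Say that $S$ *matches* a set $G$ in $D$ if every point of $S\cap D$ is within $2u$ of $G$, and every point of $G\cap D$ is within $2u$ of $S$. The next lemma is the main step. It holds for all $S$ simultaneously, so $S$ may depend on the path in any way.

**Lemma 5** *The constants of the tip test can be chosen so that the following holds. Let $u\ge u_0$ and $u^8\le T\le256u^8$, and let $W$ be a Brownian motion in $\mathbb R^d$, $d\ge3$. With probability at least $1-Cu^{-c}$, for every $S$ and every $x\in S$ such that $S$ matches $W[0,T]$ in $B(x,u^3)$:*

*(i) if $x$ is within $2u$ of $W_0$ or $W_T$, then $x$ is a $u$-tip;*

*(ii) if $x$ is a $u$-tip, then $x$ is within $2u^3$ of $W_0$ or $W_T$.*

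*Proof:* Take $W_0=0$ and extend $W$ to all real times.

*Choice of constants.* By (F3), (F4) and scaling, there are $A\ge4$ and $a>0$ such that, with probability at least $8a$, some $t$ satisfies
$$W[0,t]\cap W[t,\infty)=\{W_t\},\quad W[0,t]\subset B(0,A),\quad W[t,\infty)\cap B(0,3)=\emptyset .\tag{5}$$
Choose $K\ge2(A+2)$ so large that
$$1+(A+3)\sum_{i\ge1}(e/K)^i\le e^{a/2}.\tag{6}$$
Let $C_d$ bound the density, relative to the uniform law, of the exit point from a ball when the motion starts at half the radius. By Lemma 4, choose $\varepsilon$ so that $\beta=C_d^2\,\mathbf P(F_1)$ satisfies
$$2\beta^a\le K^{-9}.\tag{7}$$

Let $\Pi_k$ be the arc of $W[0,\infty)$ between its first visits to radii $r_k$ and $r_{k+1}$. Let $H_k$ be the event that some time $t$ splits $\Pi_k$ into an earlier part $\Pi^-$ and a later part $\Pi^+$ such that:

- $\Pi^-\subset B(0,Ar_k)$ and $\Pi^+\cap B(0,3r_k)=\emptyset$;
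- after removal of $B(W_t,\varepsilon r_k/2)$, the two parts are more than $2\delta r_k$ apart.

By scaling and rotation invariance, the $H_k$ are independent and have equal probability. On the event (5), scaled by $r_k$, the first condition holds and the two remaining parts are disjoint compact sets. We can therefore fix $\delta$ so small that $\mathbf P(H_k)\ge4a$.

The order of these choices matters: $a$ and $K$ do not depend on $\varepsilon$. Finally, since $r_k\ge u^2$, taking $u_0$ large ensures $10u<\min(\varepsilon,\delta)\,r_k$.

*Proof of (i).* By time reversal it suffices to treat $W_0$. Call $k$ *spoiled* if $W$ enters $B(0,(A+3)r_k)$ after reaching radius $r_{k+1}$.

For $1\le j<m$, let $D_j$ count the indices $k<j$ for which $\Pi_j$ enters this ball. Define $D_m$ in the same way, using the whole path after it reaches radius $r_m$. The $D_j$ are independent, and $\mathbf P(D_j\ge i)\le(A+3)K^{-i}$. So (6) gives $\mathbf Ee^{D_j}\le e^{a/2}$. The number of spoiled indices is at most $\sum_jD_j$, which is below $am$ except with probability $e^{-am/2}$.

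By Hoeffding's inequality, at least $2am$ of the $H_k$ occur, except with probability $e^{-8a^2m}$. Thus, with probability at least $1-Cu^{-c}$, at least $am$ unspoiled indices satisfy $H_k$.

Fix such an index and write $r=r_k$. Choose $z\in\mathbb Z^d$ within $u$ of the splitting point $W_t$. Suppose that a crossing at $(x,r)$ avoids $B(z,\varepsilon r)$. Move each of its points by at most $2u$ onto the path. The new sequence has steps at most $2\delta r$, lies in $B(0,(A+3)r)$, and avoids $B(W_t,\varepsilon r/2)$. It starts in $B(0,3r)$ and ends outside $B(0,Ar)$.

Because $k$ is unspoiled, each point of the sequence lies in $\Pi^-$, in $\Pi^+$, or on the initial arc inside radius $r$. The first point is not in $\Pi^+$ and the last is. But no step can enter $\Pi^+$: the initial arc is at distance at least $2r$ from it, and $H_k$ forbids a step from $\Pi^-$. This contradiction shows that there is a bottleneck at $(x,r)$, and (i) follows.

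*Proof of (ii).* The events $F_{r_0},\dots,F_{r_{k-1}}$ are determined by $V^1,V^2$ stopped at radius $r_k/2$. Given these stopped paths, $F_{r_k}$ has probability at most $\beta$. By (7), the probability that at least $am$ of the events $F_{r_k}$, $k<m$, occur is at most
$$2^m\beta^{am}\le K^{-9m}\le Cu^{-9}.$$

Apply this to the forward and backward paths from $W_i$, for each integer $i\in[0,T]$. Except with probability $C/u$, fewer than $am$ of the events occur for every such $i$. We may also assume that $W$ moves by at most $u$ on each interval $[i,i+1]$.

Let $x$ be farther than $2u^3$ from both endpoints. It is within $3u$ of some $W_i$. Both paths from $W_i$ reach distance $u^3$ within the time interval $[0,T]$. So all routes around $W_i$ at the radii $r_k$ lie in $W[0,T]\cap B(x,u^3)$.

Suppose that $F_{r_k}$ fails. For any $z$, some route avoids $B(z,2\varepsilon r_k)$. Sample that route with steps at most $u$, and move each sample by at most $2u$ into $S$. The resulting sequence has steps at most $5u$ and avoids $B(z,\varepsilon r_k)$. It starts in $B(x,2r_k)$ and leaves $B(x,(A+1)r_k)$, so an initial part of it is a crossing. Hence there is no bottleneck at $(x,r_k)$. Thus $x$ has fewer than $am$ bottlenecks and is not a $u$-tip. ■

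### C. Localization at Every Noise Level

**Theorem 1** *Let $v=0$, $d\ge3$ and $0\le q<p\le1$, and define $\ell$ by (1). For every $n\ge\ell^{10}$, every source in $B(0,n)$ and every $t\ge1$, Algorithm 1 satisfies*
$$\mathbf P(\mathcal E>t\ell)\le C\,(t^{-c}+n^{-c}).$$

*Proof:* We have $\bar u^8\le n/\ell^2<256\bar u^8$. With $n\ge\ell^{10}$, this gives $\ell<2\bar u$, $n/\ell<512\bar u^9$ and $n<1024\bar u^{10}$. We may assume $\bar u\ge u_0$, since otherwise $n$ is bounded. Measure all distances in units of $\ell$. The path then lies in $B(0,\bar u^{10}/4)$.

Call level $u$ *correct* if, after that level, the two current points are within $3u^3$ of the two endpoints, one for each.

At the top level $u=\bar u$, put $T=n/\ell^2$. By (F2), except with probability $C/u$, the rescaled walk stays within $u$ of a Brownian motion $W$ on $[0,T]$. By Lemma 2, $S_u$ then matches $W[0,T]$ in $B(0,u^{10})$, with the same exceptional probability. Also $|W_T-W_0|>8u^3$ except with probability $C/u$.

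On the event of Lemma 5, the tips form two nonempty clusters, within $2u^3$ of $W_0$ and of $W_T$. The farthest pair has one point in each. So the top level is correct with probability at least $1-C\bar u^{-c}$.

Now let $u<\bar u$. Put $n'=\lceil u^8\ell^2\rceil$ and $T=n'/\ell^2$, and couple the first $n'$ steps with a Brownian motion $W$ as above. By (F1), except with probability $C/u$, the walk stays at distance at least $60u^3$ from the source from time $n'$ on. Together with Lemma 2, this shows that $S_u$ matches $W[0,T]$ in $B(W_0,50u^3)$ and that $|W_T-W_0|\ge59u^3$.

Suppose that these events and the event of Lemma 5 hold, and that level $2u$ was correct. The current point is within $24u^3$ of the source. By (i), there is a tip within $25u^3$ of it. Every such tip is within $49u^3$ of the source, so (ii) places it within $2u^3$ of the source.

For the destination, apply Lemma 2 to the last $n'$ steps, and apply (F1) and (F2) to the reversed walk. The event of Lemma 5 depends only on increments, so the random position of $X_n$ causes no difficulty. Hence the probability that level $2u$ is correct and level $u$ is not is at most $Cu^{-c}$.

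Summing over the dyadic levels above it, each level $u$ is correct with probability at least $1-Cu^{-c}$. All later moves total less than $4u^3$, so in that case $\mathcal E\le7u^3\ell$. Take the largest level with $7u^3\le t$. It satisfies $u\ge c\min(t^{1/3},n^{1/10})$. If there is no such level, $t$ is bounded and the claim is trivial. ■

In particular, a uniformly chosen node near the returned points equals the source with probability bounded below as $n\to\infty$. When $q=0$ there are no false marks, so step 1 can search all of $S_{\bar u}$ and the restriction $X_0\in B(0,n)$ is unnecessary. Taking also $p=1$ and $\Gamma=\mathbb Z^d$ gives the cases $d=3,4$ left open in [4].

## V. Resolution Limits

We show that an initial part of the path is hidden even from an observer who is given the rest. Let
$$\alpha(r)=\limsup_{n\to\infty}\ \sup_{\text{estimators}}\ \min_{X_0\in B(0,n)}\mathbf P(\mathcal E\le r).$$
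If $\alpha(r)<1/2$, then $r^*\ge r$. For an integer $T\ge1$, let $R,R'$ be the ranges of two independent $T$-step reversed walks from the origin.

**Lemma 6** *For any $d$, any drift and any $r\ge1$,*
$$\alpha(r)\le\limsup_n\max_{X_0}\mathbf P\big(Y\ne Y(X[T,n])\big)+C(r/\sqrt T)^d.\tag{8}$$
*If $q>0$ and $\mathcal G$ is any event determined by $R$, then*
$$\alpha(r)\le\mathbf P(\mathcal G^c)+C(r/\sqrt T)^{d/4}\,\mathbf E\big[e^{2|R\cap R'|/\nu}\mathbf 1_{\mathcal G}\big]^{1/4}.\tag{9}$$

*Proof:* Draw the source uniformly from the nodes of $B(0,n)$. As $n\to\infty$, the law of the path is within $o(1)$, in total variation, of the law under which $X_T$ is uniform on this set and independent of all the steps. Use the latter law and condition on $X_T,\dots,X_n$. Read backward, the initial part is an unconditioned reversed walk from $X_T$. Translate $X_T$ to the origin.

An estimate computed from $Y(X[T,n])$ is independent of this walk. By (F1), it comes within $r$ of $X_0$ with probability at most $C(r/\sqrt T)^d$. This proves (8).

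For (9), let $\mathbf E_0$ denote expectation under the law of $Y(X[T,n])$. Given the initial part, $Y$ has density
$$Z_R=\prod_{y\in(R\cap\Gamma)\setminus X[T,n]}\lambda(\mathbf 1_Y(y)),\qquad\lambda(1)=\frac pq,\quad\lambda(0)=\frac{1-p}{1-q},\tag{10}$$
relative to that law. Each factor has mean $1$ and second moment $1+1/\nu$. Hence $\mathbf E_0Z_RZ_{R'}\le e^{|R\cap R'|/\nu}$.

Tile space by cubes $Q$ of side $r$. Let $Z_Q$ be the average of $Z_R\mathbf 1_{\mathcal G}\mathbf 1\{X_0\in Q\}$ over the initial part. Success requires $X_0$ to lie in one of at most $C$ cubes selected by the estimator. Therefore
$$\mathbf P(\mathcal E\le r,\ \mathcal G)\le C\,\mathbf E_0\max_QZ_Q\le C\Big(\sum_Q\mathbf E_0Z_Q^2\Big)^{1/2}.$$
The sum is at most the expectation of $e^{|R\cap R'|/\nu}\mathbf 1_{\mathcal G}$ on the event that the two reversed walks end in the same cube. That event has probability at most $C(r/\sqrt T)^d$. The Cauchy–Schwarz inequality gives (9). ■

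The event $\mathcal G$ will exclude paths with dense regions. Define
$$U(R)=\max_{x\in R}\sum_{y\in R}(1+|x-y|)^{2-d}.$$

**Lemma 7** *Let $v=0$ and $T\ge2$. With probability at least $3/4$, we have $U(R)\le C\sqrt T$ if $d=3$, and $U(R)\le C(\log T)^{2/(d-2)}$ if $d\ge4$.*

*Proof:* Let $d=3$, and let $N_j$ be the largest number of points of $R$ in a dyadic cube of side $2^j$. Then $U(R)\le C\sum_{j\ge0}2^{-j}N_j$. By (F1), the expected time spent in such a cube is at most $C4^j$, from any start. Counting triples of times spent in a common cube gives
$$\mathbf EN_j^3\le6(T+1)(C4^j)^2.$$
So $2^{-j}\mathbf EN_j\le CT^{1/3}2^{j/3}$. Use this bound when $4^j\le T$, and use $N_j\le T+1$ otherwise. The result is $\mathbf EU(R)\le C\sqrt T$, and Markov's inequality applies.

Let $d\ge4$, and put $f(y)=(\kappa+|y|^2)^{-1/2}$. Then
$$\Delta f=-df^3+3|y|^2f^5\le-f^3,$$
and the third derivatives of $f$ are $O(f^4)$. For a large constant $\kappa$, Taylor's formula shows that a reversed step $\zeta$ satisfies
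$$\mathbf Ef(y+\zeta)\le f(y)\big(1-f(y)^2/4\big).$$
Writing $\check X$ for the reversed walk, it follows that
$$f(\check X_i-x)\exp\Big(\tfrac14\sum_{j<i}f(\check X_j-x)^2\Big)$$
is a supermartingale. For $|x|\le bT$ and $i=T+1$, the first factor is at least $c/T$, so the exponential has mean at most $CT$. A union bound over the $O(T^d)$ possible nodes $x$ gives, with probability at least $3/4$,
$$\sum_{y\in R}(1+|x-y|)^{-2}\le C\log T\qquad\text{for all }x\in R.$$
Split the sum defining $U(R)$ at distance $w=(\log T)^{1/(d-2)}$. The near terms total at most $Cw^2$, even if every node is included. The far terms total at most $Cw^{4-d}\log T=Cw^2$. ■

**Theorem 2** *Let $v=0$, $d\ge3$ and $0\le q<p\le1$.*

*(a) If $d=3$, then $c(\mu^{-1/2}+\nu)\le r^*\le C(\mu^{-1/2}+\nu)$.*

*(b) If $q=0$, then $cp^{-1/2}\le r^*\le Cp^{-1/2}$.*

*(c) If $d\ge4$, then*
$$c\exp\big(c\,\nu^{(d-2)/2}\big)\le r^*\le\exp\big(C(\nu+\mu^{-1})^{(d-2)/2}\big).$$
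*In particular, $\log(1+r^*)$ is of order $\nu^{(d-2)/2}$ whenever $\mu\le q(1-q)$.*

*Proof:* Theorem 1 gives $r^*\le C\ell$, which yields all the upper bounds. Since $r^*\ge1$, each lower bound below is trivial when the chosen $T$ is bounded.

The first term in (8) is at most $\mu T$. Taking $T=\lfloor1/(4\mu)\rfloor$ gives $r^*\ge c\mu^{-1/2}$.

Now let $q>0$. Given $R$, let $\tau$ be the total time that an independent infinite reversed walk spends in $R$. By (F1), its mean is at most $CU(R)$ from any start. Ordering the visit times and using the Markov property, as in Khas'minskii's lemma [15], gives $\mathbf E[\tau^k\mid R]\le k!\,(CU(R))^k$.

Let $\mathcal G=\{U(R)\le c_3\nu\}$ with $c_3$ small. On this event $\mathbf E[e^{2\tau/\nu}\mid R]\le2$, so the expectation in (9) is at most $2$. By Lemma 7, $\mathbf P(\mathcal G^c)\le1/4$ if
$$T=\lfloor c\nu^2\rfloor\quad(d=3),\qquad T=\lfloor\exp(c\nu^{(d-2)/2})\rfloor\quad(d\ge4).$$
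Then (9) gives $r^*\ge c\sqrt T$, which proves the remaining lower bounds. Finally, $\mu\le q(1-q)$ implies $\nu\ge\mu^{-1}\ge1$. ■

The lower bound in (b) holds even if the order of activations is observed. Its proof reveals the ordered path after time $T$, and the earlier part activates no sensor with probability at least $3/4$. So for $v=0$, $d\ge3$ and $q=0$, knowing the order improves the resolution by at most a constant factor.

## VI. Routing with Drift

Let $v\ne0$ and $d\le3$. Constants may now depend on $p$ and $q$. The observer can add independent false alarms, so we may assume $q>0$.

The ends of a drifting path are easy to recognize, but the path itself is harder to see. We use a quadratic statistic of the type Lacoin used for directed polymers [16]. An *increasing test* is one that continues to pass when more sensors fire.

**Lemma 8** *There is $a_1\in(0,1)$ such that, for every $\eta\in(0,1)$, some integer $L$ has the following property. For each $w\in\mathbb R^d$ there is an increasing test $E_w$, reading only sensors in $B(w,2|v|L)$, which $Y(\emptyset)$ passes with probability at most $\eta$. Moreover, from every start in $B(w,\sqrt L)$,*
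$$\mathbf P\big(Y(X[0,L])\text{ passes }E_w,\ X_{4L}\in B(w+4Lv,\sqrt L)\big)\ge a_1 .$$

*Proof:* Take $L=2^J$ with $J$ large, and let $\kappa$ be a large constant. Let $\Lambda$ be the set of sensors within $(\kappa+1)\sqrt L$ of the segment $w+[0,L]v$. Define
$$T_j=\{z\in\mathbb Z^d\setminus\{0\}:\ |z-tv|\le2\kappa2^{j/2}\text{ for some }|t|\le2^j\},\qquad g=\sum_{j=0}^J2^{-j}\mathbf 1_{T_j}.$$
Since $d\le3$, we have $|\Lambda|\le CL^2$ and $|T_j|\le C4^j$, and therefore $\|g\|_2^2\le CJ$. For an activation set $Y'$ put
$$\Phi=\sum_{y,y'\in\Lambda}g(y-y')\,(\mathbf 1_{Y'}(y)-q)(\mathbf 1_{Y'}(y')-q).$$
Let $Y'=Y(R)$ with $R\subset\Lambda$ and $|R|\le L+1$. Separating the terms that are linear and quadratic in the centered activations gives
$$\mathbf E\Phi=\mu^2\sum_{y,y'\in R}g(y-y'),\qquad\operatorname{Var}\Phi\le4\|g*\mathbf 1_R\|_2^2+2|\Lambda|\,\|g\|_2^2\le CL^2J.\tag{11}$$
The last step uses $\|g*\mathbf 1_R\|_2\le|R|\,\|g\|_2$.

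Continue the walk forever. Call a time *final* if the walk is then at a sensor to which it never returns. By transience, irreducibility and the spacing of $\Gamma$, the expected fraction of final times in any sufficiently long interval is at least $4c_4$, for some $c_4>0$.

Call a dyadic interval $[i,i+2^j)\subset[0,L)$, with $J/2\le j\le J$, *good* if it contains at least $2c_42^j$ final times and $|X_{i+k}-X_i-kv|\le\kappa2^{j/2}$ for all $0\le k\le2^j$. The first condition has probability at least $2c_4$. By Kolmogorov's inequality, we can choose $\kappa$ so that the second fails with probability at most $c_4/8$.

The total length of all good intervals is at most $LJ$ and has mean at least $c_4LJ/2$. So, with probability at least $c_4/8$, it is at least $c_4LJ/4$ and $|X_k-X_0-kv|\le\kappa\sqrt L$ for all $k\le L$. In that case all sensors visited by time $L$ lie in $\Lambda$.

Distinct final times give distinct sensors. Two such sensors in a good interval of length $2^j$ differ by an element of $T_j$. Each such interval therefore contributes at least $c_4^22^j$ to the sum in (11), through the $j$th term of $g$. Hence, for $R=X[0,L]\cap\Lambda$, the event
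$$\sum_{y,y'\in R}g(y-y')\ge c_5LJ,\qquad|X_L-X_0-Lv|\le\kappa\sqrt L,$$
where $c_5=c_4^3/4$, has probability at least $c_4/8$. It depends only on the first $L$ steps. Let $\mathcal A$ be its intersection with $\{X_{4L}\in B(w+4Lv,\sqrt L)\}$. The central limit theorem gives $\mathbf P(\mathcal A)\ge4a_1$, with $a_1>0$ independent of $J$, $w$ and the start.

By (11) and Chebyshev's inequality, the test $\Phi\ge c_5\mu^2LJ/2$ errs with probability $O(1/J)$, both on $Y(\emptyset)$ and given any path in $\mathcal A$. For large $J$, its false alarm probability is at most $\eta a_1$. The probability that $\mathcal A$ occurs and the test passes is at least $2a_1$.

It remains to make the test increasing. For any distribution of the start, consider the measure $\mathbf P(\mathcal A,\ Y(X[0,L])\cap\Lambda\in\cdot\,)$. Its density relative to pure noise is a mixture of products as in (10), so it is increasing. The Neyman–Pearson lemma gives an increasing function $\phi$ of the activations in $\Lambda$, with values in $[0,1]$, such that
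$$\mathbf E\phi(Y(\emptyset))\le\eta a_1,\qquad\mathbf E\big[\phi(Y(X[0,L]))\mathbf 1_{\mathcal A}\big]\ge2a_1.$$
The increasing functions satisfying the first inequality form a compact convex set, and there are finitely many starts. By the minimax theorem, a single $\phi$ works for all starts. Take $E_w=\{\phi\ge a_1\}$. ■

**Theorem 3** *Let $\theta$ be an irreducible nearest-neighbor step law. Then $r^*(p,q)$ is finite for all $0\le q<p\le1$ if and only if*
$$(v=0\text{ and }d\ge3)\quad\text{or}\quad(v\ne0\text{ and }d\le3).$$
*If $v=0$ and $d\le2$, then $r^*=\infty$ for all $p,q$. If $v\ne0$ and $d\ge4$, then $r^*=\infty$ whenever $\nu$ is sufficiently large.*

*Proof:* Theorem 1 covers $v=0$, $d\ge3$.

If $v=0$ and $d\le2$, the walk is recurrent. For fixed $T$, the set $X[T,n]$ contains $X[0,T]$ with probability tending to one. The first term in (8) vanishes, and letting $T\to\infty$ gives $\alpha(r)=0$ for all $r$. This is the obstruction found in [4], and it does not require nearest-neighbor steps.

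If $v\ne0$, $d\ge4$ and $\nu$ is large, (F6) bounds the expectation in (9) uniformly in $T$, with $\mathcal G$ the sure event. Again $\alpha(r)=0$ for all $r$.

Finally, let $v\ne0$ and $d\le3$. Apply Lemma 8 with $\eta=a_1^{4d}$. For a large level $u$, put $m=\lfloor\log u/(2\log(1/a_1))\rfloor$. Mark a node $x$ if $Y$ passes all the tests $E_{x+4kLv}$, $0\le k<m$. These read disjoint sets of sensors within $C\log u$ of $x$. So a node farther than $u$ from the path is marked with probability at most $\eta^m\le Cu^{-2d}$.

Next consider a fixed interval of $u$ steps. Choose at least $cu^{3/4}$ trial times $i$ in its first half, spaced at least $u^{1/4}$ apart. Define
$$\omega_i=\prod_{k<m}\mathbf P\big(Y(X[i+4kL,\,i+4kL+L])\text{ passes }E_{X_i+4kLv}\ \big|\ X\big).$$
This variable is determined before the next trial time. By Lemma 8, its conditional mean given the walk up to time $i$ is at least $a_1^m\ge u^{-1/2}$. Since the tests are increasing, $X_i$ is marked with probability at least $\omega_i$ given the path.

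Because of the drift, different trials read disjoint sets of sensors, except with probability $Ce^{-cu^{1/4}}$. The probability that the interval contains no marked node is therefore at most
$$Ce^{-cu^{1/4}}+\mathbf E\prod_i(1-\omega_i)\le Ce^{-cu^{1/4}}.$$

The drift also gives a constant $C_2\ge b$ with the following property, except with probability $Ce^{-cu}$: every node $x$ within $u$ of the path that satisfies $\langle x-X_0,v\rangle\le b|v|u$ is within $C_2u$ of $X_0$.

Use dyadic levels, starting with $n/2<u\le n$. At the top level, select the marked node of $B(0,(b+2)n)$ that minimizes $\langle x,v\rangle$. At each lower level, do the same among the marked nodes within $3C_2u$ of the current estimate.

Except with probability $C/u$, three things hold at level $u$: the property defining $C_2$; some node visited in the first $u$ steps is marked; and every marked node within $Cu$ of $X_0$ is within $u$ of the path. At the top level, or if the previous error was at most $2C_2u$, these imply that the new error is at most $C_2u$. Stopping at a large fixed level makes the total failure probability less than $1/4$. Maximizing $\langle x,v\rangle$ locates $X_n$ in the same way. Hence $r^*<\infty$. ■

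## VII. Summary and Future Work

For lattice routing without drift in three or more dimensions, unordered activations determine the two endpoints to within a bounded distance, however faint the sensors are. That distance grows linearly with the noise-to-signal ratio $\nu$ in three dimensions and at least exponentially in higher dimensions. For nearest-neighbor routing, we have identified exactly when every noise level can be overcome.

Several questions remain. For $d\ge4$, our bounds need not match when $0<q(1-q)<\mu$. We have not found the best tail exponent in Theorem 1, or the critical noise level for drifting walks in $d\ge4$. Lemma 5 concerns only Brownian motion, so it may also be useful for inhomogeneous networks whose paths admit a quantitative Brownian approximation.

## References

[1] D. Justice and A. Hero, "Online methods for network endpoint localization," Tech. Rep. CSPL-390, University of Michigan, 2008.

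[2] D. Justice and A. Hero, "Estimation of message source and destination from network intercepts," *IEEE Trans. Inform. Forensics and Security*, vol. 1, pp. 374–385, 2006.

[3] M. Rabbat, M. Figueiredo, and R. Nowak, "Network inference from co-occurrences," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[4] R. Goenka, P. Keevash, and T. Przybyłowski, "Source localisation in simple random walks," arXiv:2601.10624, 2026.

[5] E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[6] N. Berger and Y. Peres, "Detecting the trail of a random walker in a random scenery," *Electron. J. Probab.*, vol. 18, 2013; arXiv:1210.0314.

[7] R. Pemantle, Y. Peres, J. Pitman, and M. Yor, "Where did the Brownian particle go?" *Electron. J. Probab.*, vol. 6, 2001.

[8] F. Spitzer, *Principles of Random Walk*, 2nd ed., Springer, 1976; G. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

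[9] A. Zaitsev, "Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments," *ESAIM Probab. Statist.*, vol. 2, 1998.

[10] P. Mörters and Y. Peres, *Brownian Motion*, Cambridge University Press, 2010.

[11] G. Lawler, "Hausdorff dimension of cut points for Brownian motion," *Electron. J. Probab.*, vol. 1, 1996.

[12] K. Burdzy and G. Lawler, "Non-intersection exponents for Brownian paths," Part I, *Probab. Theory Related Fields*, vol. 84, 1990; Part II, *Ann. Probab.*, vol. 18, 1990.

[13] G. Lawler, "Strict concavity of the intersection exponent for Brownian motion in two and three dimensions," *Math. Phys. Electron. J.*, vol. 4, 1998.

[14] E. Bolthausen and A.-S. Sznitman, "On the static and dynamic points of view for certain random walks in random environment," *Methods Appl. Anal.*, vol. 9, 2002.

[15] R. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, 1959.

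[16] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Comm. Math. Phys.*, vol. 294, 2010.
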